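# A Resonance Criterion for Synchronization in Large Networks of Pulse-Coupled Oscillators with Delayed Excitatory Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which delays $\tau$ and total coupling strengths $\varepsilon$ allow a large network of Mirollo–Strogatz oscillators with concave rise function $f$ to synchronize. The topology is arbitrary, provided that the coupling is normalized and each strength is $o(1/\ln N)$. Initial states are drawn independently from a common law with bounded, piecewise continuous densities. Synchronization means that, after a time independent of $N$, all but an arbitrarily small fraction of the oscillators fire forever in arbitrarily short bursts. Apart from boundary curves, some initial law synchronizes if and only if $d f^{-1}(1-\varepsilon)<\tau<d[1-f^{-1}(\varepsilon)]$ for an integer $d\ge1$. For $d\ge2$ our laws have spikes initially in transit. For oscillators sufficiently close to the onset of firing, with a fixed unscaled delay above a sharp threshold, uniformly random phases synchronize. Finally, for all-to-all networks with $\tau<1$ and no initial spikes, the probability of ever reaching exact synchrony is exponentially small in $N$ between the first two resonances, and in an explicit part of the later gaps.

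---

Fireflies, pacemaker cells and neurons interact through brief pulses, and a basic question is when such pulses bring a whole population into step. For instantaneous excitatory all-to-all coupling, Mirollo and Strogatz [1] proved that identical oscillators with a concave rise function synchronize from almost every initial condition. Real pulses take time to travel, and this changes the answer. A short delay destabilizes synchrony, and simulations show clusters and unstable attractors in its place [2,3].

Wu and Chen [4,5] divided the square $0<\tau,\varepsilon<1$ into the region $\mathcal A_1$, where $f(\tau)+\varepsilon<1$, and its complement $\mathcal A_2$. In $\mathcal A_1$, an all-to-all network never synchronizes completely unless it starts synchronized. In $\mathcal A_2$, their simulations showed that complete synchrony is common, and suggested that the fraction $P_N(\tau,\varepsilon)$ of initial phases leading to it converges as $N\to\infty$.

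Other work does not settle what large networks do in $\mathcal A_2$. The locking theorem of Gerstner, van Hemmen and Cowan [6] says that a coherent oscillation is locally stable when the neurons fire while their input is rising. This idea underlies our positive results. Convergence on general graphs with delay is known for nonleaky units, which lock but need not fire together [7], and for response curves with an inhibitory part [8]. Windows of delay that permit synchrony are familiar in the Kuramoto model [9]. Without delay, the continuum limit of pulse coupling [10] has been analyzed globally [11], and synchronization probabilities have been computed for linear rise functions [12].

In this Letter, we show that large networks are governed by a finer partition, into resonance tongues and gaps. Synchronizing initial laws exist in every tongue and in no gap, whatever the topology, as long as individual couplings are small. Near the onset of firing, synchrony emerges from uniformly random phases. We also prove that $P_N\to0$ on an open part of $\mathcal A_2$, which fills almost all of $\mathcal A_2$ when $f$ is nearly linear.

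We consider $N$ identical oscillators with phases $\phi_i\in[0,1]$ and potentials $x_i=f(\phi_i)$. Here $f\in C^2[0,1]$, $f'>0$, $f''<0$, $f(0)=0$ and $f(1)=1$. Between events $\dot\phi_i=1$, that is,
$$\dot x_i=F(x_i),\qquad F=f'\circ f^{-1}. \tag{1}$$
Thus $F>0$ and $-\kappa'\le F'\le-\kappa$ for some positive constants $\kappa,\kappa'$. We write $\Phi_t$ for the flow of (1).

When $x_i$ reaches 1, oscillator $i$ fires and is reset to 0. A time $\tau>0$ later, its spike changes each $x_j$ to $\min(1,x_j+\varepsilon_{ij})$. Simultaneous pulses add, and any excess over threshold is lost. As in [5],
$$\varepsilon_{ij}\ge0,\qquad \varepsilon_{ii}=0,\qquad \sum_j\varepsilon_{ji}=\varepsilon\in(0,1).$$
The *input* to an oscillator in a time interval is the total strength of the pulses that reach it then.

Put $\theta_-=f^{-1}(1-\varepsilon)$ and $\theta_+=1-f^{-1}(\varepsilon)$. Concavity gives $\theta_-<\theta_+$. We define the *tongues* and the *gaps* by
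$$\mathcal R_d=\{d\theta_-<\tau<d\theta_+\}\quad(d\ge1),\qquad \mathcal G_k=\{k\theta_+<\tau<(k+1)\theta_-\}\quad(k\ge0).$$
Together they cover all parameters off the curves $\tau=d\theta_\pm$, and $\mathcal G_0=\mathcal A_1$.

The meaning of $\theta_\pm$ comes from a comparison that is standard for this model [2,5]. Suppose an oscillator is reset at time $s$ and next fires at time $t$. At a time $u$ in between, its potential is at least $f(u-s)$. Since $F$ decreases, the drift supplies at most $f(t-s)$ during the cycle. The potential is also at least the input received since $s$. Since $f^{-1}$ is convex, a total input $e$ advances the phase by at least $f^{-1}(e)$. This gives

*Property 1:* If $(s,t)$ is an interspike interval, then the input in $(s,t]$ is at least $1-f(t-s)$, and the input in $(s,t)$ is at most $f(1-(t-s))$.

A cycle with input $\varepsilon$ thus lasts $\theta_-$ if the input comes at its end, and $\theta_+$ if it comes at its start. Both cases matter in a large network. A volley consists of many small pulses, and those that arrive after an oscillator has fired count toward its next cycle.

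We now give some definitions. A sequence of networks is *dense* if
$$\ln N\cdot\max_{i,j}\varepsilon_{ij}\to0\qquad(N\to\infty).$$
For equal incoming weights, this only asks that the smallest in-degree grow faster than $\ln N$.

Each oscillator independently draws a vector $(\phi,s_1,\dots,s_m)$ from an *initial law* $\mu$. Here $\phi\in(0,1]$ is its phase, and $s_l\in[-\tau,0)$ are the emission times of its spikes in transit. The law is *diffuse* if every coordinate has a bounded, piecewise continuous density. The setting of [5] is $m=0$.

A set of oscillators is *$\delta$-synchronized after $T$* if there are successive disjoint closed intervals $J_1,J_2,\dots$ of length at most $\delta$, the first starting in $[0,T]$, such that from the start of $J_1$ every member fires once in each interval and at no other time. The law $\mu$ *synchronizes* a sequence of networks if for every $\delta>0$ there is a $T$ such that, with probability tending to one, some set of at least $(1-\delta)N$ oscillators is $\delta$-synchronized after $T$. As in [5], *complete* synchronization means that all phases are exactly equal from some time on.

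*Theorem 1:* Consider any dense sequence of networks.

(a) If $(\tau,\varepsilon)\in\mathcal R_d$, some diffuse laws synchronize it. More precisely, put $s_0=1-\phi$. There is an $M$ such that a diffuse law with $m=d-1$ synchronizes whenever, for $0\le l<d$, the density of $s_l$ is at least $M$ on an interval containing $-l\tau/d$ and vanishes elsewhere. All $N$ oscillators then take part, and $T=O(\sqrt{\ln(1/\delta)})$ as $\delta\to0$.

(b) If $(\tau,\varepsilon)\in\mathcal G_k$ for some $k\ge0$, no diffuse law synchronizes it.

The second theorem starts from fully spread phases. Let $F_0\in C^1[0,1]$ satisfy $F_0'<0$ and $F_0(1)=0$, and let $\xi$ solve $\dot\xi=F_0(\xi)$, $\xi(0)=0$. For $\nu>0$, the equation
$$\dot x=F_0(x)+\nu \tag{2}$$
takes the form (1) once time is scaled by the free period. The value $\nu=0$ is the onset of firing.

*Theorem 2:* Fix $\varepsilon$, a delay $\sigma>0$ in the unscaled time of (2), and a diffuse law with $m=0$ whose phase density is bounded away from zero, for example the uniform law. For all sufficiently small $\nu>0$, this law synchronizes every dense sequence if $\xi(\sigma)+\varepsilon>1$, and none if $\xi(\sigma)+\varepsilon<1$.

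The leaky integrate-and-fire model of [5] has $F_0=1-x$ and $I=1+\nu$, and the condition reads $\varepsilon>e^{-\sigma}$. Neither theorem needs connectivity, because all oscillators sample the same law at the same starting time.

The third theorem allows an unlimited time for synchronization.

*Theorem 3:* Let $\tau<1$ and $(\tau,\varepsilon)\in\mathcal G_k$. Assume that $k=1$, or that $k\ge2$ and
$$\Big[1-\frac{f(1-\tau/k)}{\varepsilon}\Big]\Big(\frac\tau k-\theta_-\Big)>\tau\Big(1-\frac{\theta_-}{\theta_+}\Big). \tag{3}$$
Let $\mu$ be diffuse with $m=0$. For all-to-all coupling $\varepsilon_{ij}=\varepsilon/(N-1)$, $i\ne j$, the probability of complete synchronization is $O(e^{-cN})$ for some $c>0$. In particular, $P_N(\tau,\varepsilon)\to0$. For the leaky integrate-and-fire model, this probability tends to zero on every dense sequence with invertible matrices $(\varepsilon_{ij})$.

We begin the proofs with three facts that hold for every $N$. First, firing rates are bounded. If every oscillator emits at most $K$ spikes in $[(n-1)\tau,n\tau)$, then each emits at most $1+F(0)\tau+\varepsilon K$ in the next such window. Hence
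$$K=\max\{m,\ (1+F(0)\tau)/(1-\varepsilon)\} \tag{4}$$
bounds the number of spikes of an oscillator in every window.

For the other two, let $\theta_-<g<\theta_+$. Choose $\eta\in(0,g/4)$ so small that
$$\Phi_{g+2\eta}\big(\varepsilon+\eta+2\eta F(0)\big)+\eta<1<\Phi_{g-2\eta}(0)+\varepsilon-\eta. \tag{5}$$
One $\eta$ serves for all $g$ in a compact subset of $(\theta_-,\theta_+)$.

*Property 2:* Let $V\subseteq[s-\eta,s+\eta]$ and $V'\subseteq[s+g-\eta,s+g+\eta]$ be closed intervals. Suppose an oscillator fires in $V$. Suppose its input is at most $\varepsilon+\eta$ in $V$, at most $\eta$ between $V$ and $V'$, and within $\eta$ of $\varepsilon$ in $V'$. Then its next spike lies in $V'$ and is its only spike there.

Indeed, its potential at the end of $V$ is at most $\varepsilon+\eta+2\eta F(0)$. The flow does not expand distances, so the left inequality in (5) prevents firing before $V'$. The right inequality forces firing by the end of $V'$. The bound used in $V$ excludes a second spike in $V'$.

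*Property 3:* Let $g=\tau/d\in(\theta_-,\theta_+)$ and $W_n=[s+ng-\eta,s+ng+\eta]$. Let $\mathcal C$ be a set of oscillators, each of which receives total strength at least $\varepsilon-\eta$ from $\mathcal C$, and input at most $\eta$ from outside $\mathcal C$ in any interval of length $2g$. Suppose that, from the start of $W_{-d}$ to the end of $W_0$, each member emits at most one spike in $W_{-d}$, exactly one in each of $W_{1-d},\dots,W_0$, and no others. Then each member goes on firing once in every $W_n$ and at no other time. The smallest closed intervals $J_n\subseteq W_n$ containing these spikes satisfy
$$J_{n+d}\subseteq J_n+\tau\qquad(n\ge1-d). \tag{6}$$

To see this, apply Property 2 successively for $n=0,1,\dots$, with $V=W_n$ and $V'=J_{n+1-d}+\tau$. The $d$ volleys circulate as spikes do in a delayed feedback loop [13]. The nesting (6) is what extends finite-time estimates to all times.

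Next we introduce the continuum model, a delayed version of that in [10]. A *test oscillator* draws its phase from $\mu$, is reset at threshold, and obeys
$$\dot x=F(x)+v(t),\qquad v(t)=\varepsilon r(t-\tau).$$
On $[-\tau,0)$, the rate $r$ is the sum of the densities of $s_1,\dots,s_m$. For $t\ge0$, it is the expected number of spikes of a test oscillator per unit time. This determines $r$ one window at a time. Let $S(t)=\int_0^t r$. The *mass* of a time interval is the integral of $r$ over it, and the mass of a set of test oscillators is its probability. Properties 1–3 and (4) hold here with the same proofs.

Let $\Psi(t)$ be the next firing time of a test oscillator reset at $t\ge0$. Trajectories do not cross. Thus $\Psi$ is continuous and strictly increasing, and every test oscillator fires exactly once in $[t,\Psi(t))$. Therefore
$$S(\Psi(t))=S(t)+1. \tag{7}$$
In particular, $\Psi$ preserves mass.

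The density $p(t,x)$ of potentials satisfies $\dot p=-F'(x)p$ along trajectories. Its flux at both $x=1$ and $x=0$ equals $r$. Writing $q(t)=p(t,1)$, we get
$$r(t)=q(t)\,[F(1)+v(t)],\qquad q(\Psi(t))=E(t)\,\frac{r(t)}{F(0)+v(t)}, \tag{8}$$
where $e^{\kappa(\Psi(t)-t)}\le E(t)\le e^{\kappa'(\Psi(t)-t)}$. By induction over windows, $r$ is locally bounded and piecewise continuous. We ignore its discontinuity points in pointwise bounds.

To compare this model with a network, form for each $i$ the empirical distribution of the initial states with weights $\varepsilon_{ji}/\varepsilon$. Form also the one with weights $1/N$. Let $\Delta$ be the largest uniform distance between a marginal distribution function of any of these and the corresponding one of $\mu$.

Hoeffding's inequality [14] says that an average of independent $[0,1]$-valued variables, with weights $w_j$, deviates from its mean by more than $\zeta$ with probability at most $2\exp(-2\zeta^2/\max w_j)$. Applying it at finitely many quantiles gives, for each fixed $\zeta>0$,
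$$\Pr(\Delta>\zeta)=O\big(N e^{-c/\max\varepsilon_{ij}}\big) \tag{9}$$
with some $c>0$. This tends to zero on dense sequences.

*Property 4:* Let $t_n^i$ be the $n$th firing time of oscillator $i$, and $t_n(\phi)$ that of the test oscillator with initial phase $\phi$. As $\Delta\to0$, we have $\max_i|t^i_n-t_n(\phi_i(0))|\to0$ for every $n$. Moreover, the number of spikes in $[0,t]$, divided by $N$, tends to $S(t)$ locally uniformly.

For the proof, let $A_i(t)$ be the input to $i$ in $[0,t]$, and let $A(t)=\int_0^tv$. By the definition of $\Delta$, $A_i\to A$ uniformly in $i$ and in $t\le\tau/2$. Suppose this holds for $t\le L$. After a reset at time $s$, and until the next spike,
$$x_i(t)=\int_s^tF(x_i)\,du+A_i(t)-A_i(s).$$
A similar formula holds before the first spike. The function $A$ is continuous, and test trajectories cross threshold at speed at least $F(1)>0$. Gronwall's inequality, applied to a bounded number of cycles, therefore gives uniform convergence of the firing times up to $L-\tau/4$.

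Each set $\{\phi:t_n(\phi)\le t\}$ is an interval, and $S$ is continuous. Hence all the weighted spike counts converge to $S$ uniformly for $t\le L-\tau/2$. It follows that $A_i\to A$ uniformly for $t\le L+\tau/2$, and induction completes the proof.

*Property 5:* Let $g=\tau/d\in(\theta_-,\theta_+)$. There is an $M$, depending only on $F(0),\kappa,g,\varepsilon$, for which the following holds. Let $\mathcal C$ consist of the test oscillators that fire in an interval $J_0$, and let it satisfy the hypotheses of Property 3 with $\eta/2$ in place of $\eta$. Suppose $r\ge M$ on $J_{1-d},\dots,J_0$ and $v\le1$ on $J_0$. Then
$$|J_n|\le M^{-1}e^{-\kappa g n^2/(8d)}\qquad(n\ge1). \tag{10}$$
Call an arc $X$ of initial phases *captured* if, after some time, all test oscillators from $X$ fire once in each $J_n+\tau$ and at no other time. If there are captured arcs of mass arbitrarily close to one, then $\mu$ synchronizes every dense sequence.

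To prove (10), put $\Lambda=e^{\kappa g/4}$ and choose $M$ with
$$\varepsilon M\ge F(0)+1,\qquad \frac{\varepsilon M}{F(0)+\varepsilon M}\ge\frac1\Lambda .$$
For $n\ge0$ we have $J_{n+1}=\Psi(J_n)$. These cycles last at least $g/2$, so $E\ge\Lambda^2$ on $J_n$. Let $r_n$ and $q_n$ be the infima of $r$ and $q$ on $J_n$. By (8), $\varepsilon q_1\ge\Lambda$. For $n\ge1$, (6) gives $v\ge\varepsilon r_{n-d}$ on $J_n$, and so
$$r_n\ge\varepsilon q_nr_{n-d},\qquad q_{n+1}\ge\Lambda^2q_n\,\frac{\varepsilon r_{n-d}}{F(0)+\varepsilon r_{n-d}}.$$
By induction, $\varepsilon q_n\ge\Lambda^n$ and $r_n\ge\Lambda^nr_{n-d}\ge M$. Thus $r_n\ge M\Lambda^{n^2/(2d)}$. The mass of $J_n$ is at most one, which gives (10).

Now fix $\delta$. Take a captured arc $X$ of mass at least $1-\zeta$, where $\zeta<\delta$ and $3K\zeta<\eta$. Let $\mathcal C_N$ be the set of network oscillators that start in $X$. For small $\Delta$, it has at least $(1-\delta)N$ members, and by (4) it meets the strength and input hypotheses of Property 3.

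Choose $n$ so large that the test oscillators from $X$ are already captured at $W_{n-d-1}$, and that their bursts from then on are shorter than $\delta/2$. These bursts lie within $\eta/2$ of the centers of the intervals $W_l$. By Property 4, for small $\Delta$ the members of $\mathcal C_N$ fire once in each of $W_{n-d},\dots,W_n$ and not in between, in bursts shorter than $\delta$. Property 3, started at index $n$, keeps all later bursts shorter than $\delta$. With (9), this proves Property 5.

*Proof of Theorem 1(a).* Take $M$ as in Property 5, and also $M\ge2/\eta$. The support $J_{-l}$ of $s_l$ has length at most $1/M$, so it lies within $\eta/2$ of $-lg$. No input arrives before time $g-\eta/2$. Hence each oscillator first fires at time $s_0$, and $v=0$ on $J_0$.

Property 5 applies with $s=0$ and with $\mathcal C$ the whole population. By (6), the support of the initial phase is a captured arc of mass one. The bound on $T$ follows from (10). ∎

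*Proof of Theorem 2.* If $\xi(\sigma)+\varepsilon<1$, the parameters lie in $\mathcal G_0$ for small $\nu$, and Theorem 1(b), proved below, applies. So assume $\xi(\sigma)+\varepsilon>1$.

We work in unscaled time with $F=F_0+\nu$, $d=1$ and $g=\sigma$. Properties 2–5 use (5), but not the normalization of the period. At $\nu=0$ the free flow never reaches threshold, so (5) holds for some $\eta$. The same $\eta$, $K$ and $M$ then serve for all small $\nu$. All estimates below are as $\nu\to0$, uniformly in $n$.

**Step 1: a large core locks.** Let $1/h=\int_0^1dx/F$ be the free period. Since $\kappa(1-x)\le F_0(x)\le\kappa'(1-x)$, we have $h\to0$ and $\nu=O(e^{-\kappa/h})$.

There is no input before time $\sigma$, and the phase density is bounded above and below. Therefore
$$p(\sigma,x)\asymp h/F(x),\qquad v\asymp h\ \text{ on }[\sigma,2\sigma]. \tag{11}$$
No test oscillator fires twice in $[0,2\sigma]$, because after a reset its potential stays below $\xi(2\sigma)+o(1)$.

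Let $\mathcal C$ consist of the test oscillators with $x(\sigma)\ge1-h^3$. By (11), its complement has mass $O(h\ln(1/h))=o(1)$. The members of $\mathcal C$ fire in an interval $J_0=[\sigma,\sigma+O(h^2)]$. Since $p$ increases along trajectories, $q\ge ch^{-2}$ on $J_0$. Hence $r\ge qv\ge c'/h\ge M$ there, with positive constants $c,c'$.

Properties 3 and 5 now apply with $s=\sigma$. The spikes of $\mathcal C$ arrive in the intervals
$$V_n=J_{n-2}+\sigma\subseteq[n\sigma,\,n\sigma+O(h^2)],\qquad n\ge2.$$
Every test oscillator receives input $\varepsilon+o(1)$ in each $V_n$. It receives $o(1)$ before $V_2$ and between consecutive intervals. By Property 2, one that fires in some $V_n$ fires once in each later one and at no other time.

**Step 2: the core captures almost all the rest.** Fix $0<\psi_-<\psi_+<\sigma$ with $\xi(\psi_-)<1-\varepsilon<\xi(\psi_+)$. For $n\ge2$, let
$$U_n=[u_n,u_n']=[n\sigma-\psi_+,\ n\sigma-\psi_-].$$
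An oscillator reset at $u_n$ reaches $V_n$ with potential $\xi(\psi_+)+o(1)$ and fires there. One reset at $u_n'$ leaves $V_n$ with potential $\xi(\psi_-)+\varepsilon+o(1)$. It stays bounded away from threshold until $V_{n+1}$, and fires there. Thus
$$\Psi(u_n)\in V_n,\qquad\Psi(u'_n)\in V_{n+1},\qquad U_{n+1}\subseteq\Psi(U_n).$$

Let $R_n=\sup_{U_n}r$. Since $U_{n+1}=U_n+\sigma$ and $F(1)=\nu$, (8) gives
$$R_{n+1}\le\frac{e^{2\kappa'\sigma}}{F(0)}\,R_n(\nu+\varepsilon R_n).$$
An oscillator firing in $U_2$ has moved at speed at least $ch$ for a time at least $\sigma-\psi_+$ since time $\sigma$. So $1-x(\sigma)\ge c'h$, and (11) gives $q=O(1)$ on $U_2$. Hence $R_2=O(h)$. For small $\nu$, the recursion then forces $R_n\to0$ as $n\to\infty$.

By (7), the oscillators that fire in $[u_n',\Psi(u_n)]$ form an arc of mass at least $1-\sigma R_n$. Their next spikes lie between $\Psi(u'_n)$ and $\Psi^2(u_n)$, and both of these times are in $V_{n+1}$. The arc is therefore captured, and Property 5 finishes the proof. ∎

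We turn to the gaps. The key fact is that there every diffuse law, however far from synchrony, ends with each spike arriving strictly between the $k$th and $(k+1)$th later spikes of its sender.

*Property 6:* If $(\tau,\varepsilon)\in\mathcal G_k$ and $\mu$ is diffuse, there is a $c>0$ such that, for all large $t$,
$$\Psi^k(t)+c\le t+\tau\le\Psi^{k+1}(t)-c. \tag{12}$$

For the proof, suppose $n$ consecutive cycles of a test oscillator have total length $\ell$ and total input $e$. Property 1 and the concavity of $f$ give
$$1-f(\ell/n)\le e/n\le f(1-\ell/n). \tag{13}$$
For the cycles from $0$ to $\Psi^n(0)$, we have $e=n\varepsilon+O(1)$ by (4) and (7). Hence
$$\frac1{\theta_+}\le\liminf_{t\to\infty}\frac{S(t)}t\le\limsup_{t\to\infty}\frac{S(t)}t\le\frac1{\theta_-}. \tag{14}$$

Let $t\ge\tau$ and $n\ge1$, and write $Q=S(t-\tau+L)-S(t-\tau)$. The input in $[t,t+L]$ is $\varepsilon Q$. So (13) and (7) give two implications.

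(A) If $L>n\theta_+$ and $\Psi^n(t)\ge t+L$, then $Q\le nf(1-L/n)/\varepsilon<n$. Consequently $\Psi^n(t-\tau)>t-\tau+L$.

(B) If $L<n\theta_-$ and $\Psi^n(t)\le t+L$, then $Q\ge n[1-f(L/n)]/\varepsilon>n$. Consequently $\Psi^n(t-\tau)<t-\tau+L$.

Each can be iterated backward in time, as in the proof of the interspike bound in [5]. Suppose $k\ge1$ and $\Psi^k(t)\ge t+\tau$ for arbitrarily large $t$. Then (A) with $L=\tau$ gives $S(t)\le kt/\tau+O(1)$ at those times. This contradicts (14), since $k/\tau<1/\theta_+$. Likewise, if $\Psi^{k+1}(t)\le t+\tau$ for arbitrarily large $t$, then (B) gives $S(t)\ge(k+1)t/\tau-O(1)$, again contradicting (14).

Thus $\Psi^k(t)<t+\tau<\Psi^{k+1}(t)$ on some interval $[T,T+\tau]$. By continuity, (12) holds strictly there for some $c>0$ with $k\theta_+<\tau-c$ and $\tau+c<(k+1)\theta_-$. Any later violation would be carried back into this interval by (A) or (B), with $L=\tau-c$ or $L=\tau+c$ respectively. This proves Property 6.

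*Proof of Theorem 1(b).* Suppose that $\mu$ synchronizes. We derive a contradiction in four steps.

**Step 1: passage to the continuum.** Fix $\delta$. Choose realizations with $N\to\infty$ and $\Delta\to0$ in which at least $(1-\delta)N$ oscillators are $\delta$-synchronized after $T$. Consider the members that fire first and last in the first burst. Along a subsequence, their initial phases converge and the indices of these spikes are constant. Property 4 then yields times $a\le b$ with
$$S(b)-S(a)\ge1-\delta,\qquad\Psi^n(b)-\Psi^n(a)\le\delta\quad(n\ge0). \tag{15}$$

**Step 2: volleys arrive between bursts.** Take $\zeta>0$ small compared with the constant $c$ in (12). Take $a,b$ from (15) with $\delta=\zeta$, and put
$$a_n=\Psi^n(a),\qquad b_n=\Psi^n(b),\qquad B_n=[a_n-\zeta,\,a_n+2\zeta].$$
From now on $n$ is large. By (12), $a_{n+1}-a_n\ge2c$. By (7), the mass of $B_n$ is within $\zeta$ of one, and the mass between $B_n$ and $B_{n+1}$ is at most $\zeta$.

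The latter mass in fact tends to zero. To see this, take the intervals $[a'_n,b'_n]$ given by (15) for any $\delta<\zeta$. The function $S$ maps them to the successive integer translates of an interval of length at least $1-\delta$. After a shift of index, $[a_n',b_n']$ therefore meets $[a_n,b_n]$, and so lies in $B_n$. The mass between $B_n$ and $B_{n+1}$ is then at most $\delta$.

Let $V_n=B_{n-k}+\tau$. By (12), $V_n$ lies strictly between $B_n$ and $B_{n+1}$. The input in $V_n$ is within $\zeta$ of $\varepsilon$. The input $\omega_n$ between $V_n$ and $V_{n+1}$ is at most $\zeta$ and tends to zero.

**Step 3: the intervals $V_n$ have zero mass.** Put $g_n=a_{n+1}-a_n$ and $\psi_n=a_{n-k}+\tau-a_n$. By (12), $c\le\psi_n\le g_n-c$. Comparing the potentials just before and just after $V_n$ in the cycle from $a_n$ to $a_{n+1}$ gives
$$f(\psi_n+1-g_n)-f(\psi_n)=\varepsilon+O(\zeta).$$
In particular, $1-g_n$ is bounded away from zero. So the derivative of $\psi\mapsto f(\psi+1-g_n)-f(\psi)$ is negative and bounded away from zero on $[0,g_n]$. Evaluating this function at the two endpoints gives
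$$f(1-g_n)\ge\varepsilon+c_1,\qquad1-f(g_n)\le\varepsilon-c_1,$$
with $c_1>0$ independent of $n$ and of small $\zeta$. Thus all $g_n$ lie in a compact subset of $(\theta_-,\theta_+)$ that does not depend on $\zeta$.

For small enough $\zeta$, Property 2 now gives $\Psi(V_n)\subseteq V_{n+1}$. Hence the mass of $V_n$ is nondecreasing. It tends to zero by Step 2, so it is zero.

**Step 4: the bursts must spread.** Let $[\alpha_n,\beta_n]$ be the smallest closed interval carrying all the mass between $V_n$ and $V_{n+1}$. By Step 3 and (7), $\alpha_{n+1}=\Psi(\alpha_n)$ and $\beta_{n+1}=\Psi(\beta_n)$. The width $w_n=\beta_n-\alpha_n$ lies in $(0,1]$.

Follow the two test oscillators that fire at these endpoints. Just after $\beta_n$, their phases differ by at least $w_n$. Neither fires again before $\alpha_{n+1}$, and meanwhile both obey $\dot\phi=1+v/f'(\phi)$. The derivative of $1/f'$ has a positive lower bound, and the input in this period is at least $\varepsilon/2$. So the phase difference is multiplied by at least a constant $\lambda>1$. During $[\alpha_{n+1},\beta_{n+1}]$, input advances the lagging oscillator by at most $\omega_{n+1}/f'(1)$. Therefore
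$$w_{n+1}\ge\lambda w_n-\omega_{n+1}/f'(1). \tag{16}$$

Taking upper limits in (16) shows that $w_n\to0$. The interval $[\alpha_n,\beta_n]$ meets $[a_{n+1},b_{n+1}]$, so it eventually lies in $B_{n+1}$. No mass then remains between the intervals $B_n$, and $\omega_n=0$ for large $n$. Now (16) makes the positive numbers $w_n$ grow geometrically, a contradiction. ∎

*Proof of Theorem 3.* Put $L=\tau/k>\theta_+$. We confine all late interspike intervals to $[\theta_-,L)$, and then show that this rules out complete synchrony.

**Step 1: the lower bound.** This is the argument of [5], with $\theta_-$ in place of $\tau$. Among interspike intervals shorter than $\theta_-$, let $(s,t)$ end first. Since $m=0$, each oscillator emits at most one spike in $(s-\tau,t-\tau]$. Property 1 gives $f(t-s)+\varepsilon\ge1$, a contradiction. By Property 4, the bound also holds for almost every test oscillator.

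**Step 2: the upper bound in the continuum.** We claim that $\Psi(t)<t+L$ for large $t$. For $k=1$ this is Property 6. Let $k\ge2$, and suppose the claim fails at arbitrarily large $t$.

By (A) with $n=1$, each interval $(t-l\tau,\,t-l\tau+L)$ with $1\le l\le t/\tau$ has mass at most $f(1-L)/\varepsilon$. So in each of them, a fraction at least $\rho=1-f(1-L)/\varepsilon$ of the test oscillators is silent. These intervals are disjoint. An interspike interval containing $j\ge0$ of them has length at least $\theta_-+j(L-\theta_-)$. Summing the interspike intervals in $[0,t]$ and averaging over $\mu$ gives
$$t\ge\theta_-S(t)+\rho(L-\theta_-)\,t/\tau-O(1).$$
With (14), this contradicts (3).

**Step 3: the upper bound in the network, for all time.** Fix a large $T$. By Property 4, if $\Delta$ is below a fixed positive number, then every interspike interval starting in $[T,T+\tau+1]$ is shorter than $L$. Since $S$ is continuous, we may also assume that no firing time in $[T+1,T+3]$ is shared by all oscillators. By (9), these conditions fail with probability $o(1)$, and with probability $O(e^{-cN})$ for all-to-all coupling. Assume they hold.

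Suppose some interspike interval starting after $T$ has length at least $L$, and let $(s,t)$ be one that starts first. Then $s>T+\tau+1$. Every oscillator fires in $(s-\tau,s-\tau+L)$, since otherwise it would have such an interval starting in $[s-\tau-1,s-\tau]$. The input in $(s,t)$ is thus at least $\varepsilon$. Property 1 gives $t-s\le\theta_+<L$, a contradiction.

**Step 4: no complete synchrony.** Suppose the network synchronizes completely. Let $t^*\ge T+1$ be the last firing time not shared by all oscillators, and let $u_1<u_2<\cdots$ be the later firing times. Let $y_j\le t^*$ be the last firing time of oscillator $j$ before $u_1$. The $y_j$ are not all equal.

By Steps 1 and 3, any $k$ consecutive interspike intervals after $T$ total less than $\tau$, and any $k+1$ total more than $\tau$. So the spikes arriving in $[u_k,u_{k+1}]$ are exactly those emitted at the times $y_j$, and they all arrive in the interior.

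For all-to-all coupling, choose $y_i<y_j$. Oscillators $i$ and $j$ are both reset at $u_k$, and they receive the same pulses from third parties. At time $y_i+\tau$, the difference $x_j-x_i$ jumps from zero to $\varepsilon/(N-1)$. It then decreases strictly, because $F'<0$. At time $y_j+\tau$ it drops by $\varepsilon/(N-1)$, so it becomes negative and stays negative. The two oscillators cannot both reach threshold at $u_{k+1}$, a contradiction.

For the leaky integrate-and-fire model, put $\gamma=\ln[I/(I-1)]$. On any network, simultaneous firing at $u_{k+1}$ requires
$$f(u_{k+1}-u_k)+\sum_j\varepsilon_{ji}\,e^{-\gamma(u_{k+1}-y_j-\tau)}=1\qquad\text{for all }i.$$
By normalization, this linear system for the exponentials has a constant solution. If the matrix is invertible, that solution is the only one. All $y_j$ are then equal, which is again a contradiction. ∎

As an example, take the leaky integrate-and-fire model with $I=2$ and $\varepsilon=1/2$. The region $\mathcal A_2$ begins at $\theta_-=\log_2(4/3)\approx0.415$. Yet $P_N\to0$ for every delay between $\theta_+=\log_2(3/2)\approx0.585$ and $2\theta_-\approx0.830$. Lengthening the delay can thus destroy synchrony as well as create it. For the value $I=1.05$ simulated in [5], the gap $\mathcal G_1$ is small, and the three parameter pairs for which $P_N$ was plotted there all lie in $\mathcal R_1$.

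For weak concavity the gaps dominate. Let $f$ tend uniformly to the identity, as it does when $I\to\infty$. Then $\theta_\pm\to1-\varepsilon$. If $k<\tau/(1-\varepsilon)<k+1$, the left side of (3) tends to $(\tau/k-1+\varepsilon)^2/\varepsilon>0$ and the right side tends to zero. So the fraction of the area of $\mathcal A_2$ on which $P_N\to0$ tends to one.

Inside the tongues we have proved synchrony to any prescribed precision, but not exact synchrony, and the limit of $P_N$ there remains open. One obstacle can be seen for all-to-all coupling in $\mathcal R_1$. If $b\varepsilon$ is slightly larger than $f(\tau)+\varepsilon-1$, then
$$f(\tau)+(1-b)\varepsilon<1<\Phi_\tau(b\varepsilon)+(1-b)\varepsilon,\qquad\Phi_\tau(b\varepsilon)<1.$$
For large $N$, a fraction $b$ of the oscillators can then trail the rest forever by any small lag, each group being triggered by its own spikes. We also note that Theorem 2 gives no explicit bound on $\nu$, so we do not claim it for $I=1.05$.

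In summary, for dense networks and diffuse initial laws, the tongues $d\theta_-<\tau<d\theta_+$ are, up to boundary curves, exactly the parameters at which delayed excitation can synchronize a population in a time independent of its size. Close to the onset of firing, uniformly random phases suffice, and the curve of Wu and Chen is asymptotically the sharp threshold. For nearly linear oscillators, complete synchrony of large all-to-all networks is exponentially unlikely on most of $\mathcal A_2$.

---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] U. Ernst, K. Pawelzik, and T. Geisel, Phys. Rev. Lett. **74**, 1570 (1995); Phys. Rev. E **57**, 2150 (1998).

[3] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 154105 (2002).

[4] W. Wu and T. Chen, Nonlinearity **20**, 789 (2007).

[5] W. Wu and T. Chen, arXiv:0810.4798 (2008).

[6] W. Gerstner, J. L. van Hemmen, and J. D. Cowan, Neural Comput. **8**, 1653 (1996).

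[7] W. Gerstner, Phys. Rev. Lett. **76**, 1755 (1996).

[8] J. Nishimura and E. J. Friedman, arXiv:1105.3514 (2011); arXiv:1204.3209 (2012).

[9] M. K. S. Yeung and S. H. Strogatz, Phys. Rev. Lett. **82**, 648 (1999).

[10] Y. Kuramoto, Physica D **50**, 15 (1991); L. F. Abbott and C. van Vreeswijk, Phys. Rev. E **48**, 1483 (1993).

[11] A. Mauroy and R. Sepulchre, IEEE Trans. Autom. Control **58**, 1154 (2013); J. A. Carrillo, X. Dou, P. Roux, and Z. Zhou, arXiv:2404.13703 (2024).

[12] K. P. O'Keeffe, arXiv:2609.01668 (2026).

[13] J. Foss, A. Longtin, B. Mensour, and J. Milton, Phys. Rev. Lett. **76**, 708 (1996).

[14] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).
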